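# DEQN Meets the Edge of Chaos: Bellman Completeness and Optimal Convergence for Wide, Strongly Driven Reservoirs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep echo state Q network (DEQN) trains only the linear readout of a random recurrent network. Its convergence analysis contains a bias term, the inherent Bellman error, which has been estimated empirically in order to tune the spectral radius. We analyze this term for Gaussian tanh reservoirs that read one-hot action–observation pairs from a finite alphabet. At infinite width, at the edge of chaos and with a large enough input scale, the bias is exactly zero. That is, every large ball of readouts is closed under the clipped Bellman operator, in any environment whose dependence on the past has a finite weighted sum of squares. At every other spectral radius no ball is closed, even when the observations are coin flips.

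We then let the input scale grow polynomially with the episode length. At polynomial width, DEQN training with a ridge readout is then a contraction on every data set. For exponentially forgetting environments with noisy observations, sampled in independent episodes, it learns near-optimal actions at all histories from a number of samples that is minimax optimal up to logarithmic factors.

**Index Terms.** Deep reinforcement learning (DRL), echo state network (ESN), Bellman completeness, edge of chaos, dynamic spectrum access (DSA).

## I. Introduction

A secondary user (SU) in a dynamic spectrum access (DSA) network senses only part of the spectrum, and does so with errors. Its decisions must therefore depend on its past observations. The deep recurrent Q network (DRQN) [2] summarizes that past with a trained recurrent network. The deep echo state Q network (DEQN) [3] uses an untrained one. Untrained recurrences are also competitive on many other partially observable benchmarks [4].

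Safavinejad, Chang and Liu [1] studied why DEQN needs little data. Following [5], they split the error of one training step into a bias and a variance, and bounded the variance by covering numbers. They estimated the bias from data and used it to select the spectral radius. Two challenges remain.

- **Challenge 1: The bias term.** The bias measures how far the Bellman operator carries a readout from the class of readouts. A class with zero bias is called *Bellman complete*. This is a standard assumption for fitted Q-iteration [6], and coverage together with realizability of the optimal Q-function cannot replace it [7]. It is usually obtained by assuming that the environment factors through the features [8]. A reservoir is drawn independently of the environment, so that argument is unavailable.
- **Challenge 2: Convergence to the best policy.** Off-policy training with linear features can diverge [9]. Moreover, comparing two upper bounds on covering numbers does not show whether training the recurrent weights could save samples.

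Hart et al. [10] proved that specially structured ESNs can evaluate a fixed policy, without a rate. Guarantees for control are available when the memory is an explicit window [11], [12]. In the notation of Theorem 4, Jordan and Kamgarpour [12] obtain $\tilde O(\epsilon^{-2-2\omega})$ samples with a tabular model. They use a single trajectory, whereas we use independent episodes. We know of no earlier completeness theorem or optimal control rate for a dense random reservoir.

Our approach is to show that the readout norm of a strongly driven critical reservoir is almost the energy of a resistor network on the tree of histories. Neither a maximum nor a time shift increases this energy.

Several ingredients come from earlier work. The infinite-width kernel is from [13], [14], and the edge of chaos from [15], [16]. Liang and Tran-Bach [17] represented feedforward kernels by branching processes. The resemblance between untrained recurrent networks and variable-length Markov models was observed, for small weights, in [18]. We also use Gordon's observation that averaging regressors are stable [19], Gaussian conditioning [20], and random walks on networks [21].

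Our contributions, all for Gaussian tanh reservoirs on a finite alphabet, are as follows.

1. At the edge of chaos, with strong input and infinite width, large readout balls are Bellman complete in every environment of finite memory energy. The bias at width $d$ is $O(d^{-1/2})$ (Theorem 1).
2. Completeness fails at every other spectral radius, and also when the input is too weak (Theorem 2).
3. With input scale polynomial in the episode length and with polynomial width, training converges on every data set (Theorem 3).
4. In that regime, DEQN attains the minimax sample exponent for exponentially forgetting environments with noisy observations and independent episodes. No DRQN has a better worst-case exponent on this class (Theorem 4).

Section II describes the model, Section III states the results, Section IV applies them to DSA, and Section V concludes. The proofs are in the appendices.

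## II. Deep Echo State Q Network

Throughout, $c,C>0$ are absolute constants that may change from line to line, $\asymp$ denotes equality up to such constants, and $[m]=\{1,\dots,m\}$.

### A. RL Problem Setup

The action set $\mathcal A$ and observation set $\mathcal O$ are finite, each with at least two elements. Put $A=|\mathcal A|$, $\Sigma=\mathcal A\times\mathcal O$ and $K=|\Sigma|$.

A *history* $x=(x_1,\dots,x_t)$ is a finite word over $\Sigma$, with the most recent symbol first. We write $|x|$ for its length, $zx$ for the history after a new symbol $z$, and $x^-$ for $x$ without its oldest symbol. The set of histories of length at most $T$ is $\mathcal X_T$.

Action $a$ at history $x$ produces a reward in $[-1,1]$ with mean $r(x,a)$, and an observation with law $P(\cdot|x,a)$. This covers partially observable Markov decision processes. Let $\gamma\in(0,1)$ be the discount factor and $V=1/(1-\gamma)$. The Bellman operator is

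$$\mathcal BQ(x,a)=r(x,a)+\gamma\sum_oP(o|x,a)\,\mathrm{clip}\max_{a'}Q((a,o)x,a'),$$

where clip truncates to $[-V,V]$, as is done for the networks in [5]. Its fixed point is the optimal action-value function $Q^*$. Only Theorem 1 needs the clipping.

### B. Update Equations of DEQN

The reservoir has $d$ neurons, input scale $s>0$ and asymptotic spectral radius $g>0$. The entries of $W_{in}\in\mathbb R^{d\times K}$, $W_{rec}\in\mathbb R^{d\times d}$ and $\xi\in\mathbb R^d$ are independent centered Gaussians with variances $s^2$, $g^2/d$ and $1$. With $e_z$ the one-hot vector of $z$, the states are

$$h(\emptyset)=\tanh(\sqrt q\,\xi),\qquad h(zx)=\tanh\big(W_{in}e_z+W_{rec}h(x)\big).$$

Here $q$ solves $q=s^2+g^2v(q)$, where $v(q)=\mathbb E\tanh^2(\sqrt qZ)$ and $Z\sim N(0,1)$. The initial state amounts to feeding a start symbol to the zero state.

Let $\phi(x)=h(x)/\sqrt{d\,v(q)}$ and $k_d(x,y)=\langle\phi(x),\phi(y)\rangle$. The readouts of Frobenius norm at most $B$ form the class

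$$\mathcal Q_B^d=\Big\{Q(x,a)=\langle\theta_a,\phi(x)\rangle:\ \sum_a\|\theta_a\|^2\le B^2\Big\}.$$

Put $b=1-s^2/q$. For standard Gaussians $Z,Z'$ with correlation $\rho$, let $\kappa(\rho)=\mathbb E[\tanh(\sqrt qZ)\tanh(\sqrt qZ')]/v(q)$. The infinite-width kernel is the symmetric kernel with $k(\emptyset,x)=\mathbf 1\{x=\emptyset\}$ and

$$k(zx,z'y)=\kappa\big((1-b)\mathbf 1\{z=z'\}+b\,k(x,y)\big).\tag{1}$$

The class $\mathcal Q_B^\infty$ is defined by $\|Q\|_k^2:=\sum_a\|Q(\cdot,a)\|_k^2\le B^2$, using the reproducing kernel Hilbert space (RKHS) norm of $k$.

The *edge of chaos* is the condition $\chi=1$, where

$$\chi=b\kappa'(1)=g^2\,\mathbb E\tanh'(\sqrt qZ)^2.$$

Appendix A shows that for each $s$ it holds at exactly one radius $g_c(s)$.

### C. Training Algorithm for DEQN

As in [1], we analyze fitted Q-iteration. The data are $n$ transitions $(x_i,a_i,r_i,x_i')$ with $x_i\in\mathcal X_{T-1}$.

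**Algorithm 1.** Set $Q_0=0$. For $l=1,\dots,L$:

1. Compute the targets $Y_i=r_i+\gamma\,\mathrm{clip}\max_aQ_{l-1}(x_i',a)$.
2. For each $a$, let $\theta_a$ minimize $\sum_{i:a_i=a}(Y_i-\langle\theta,\phi(x_i)\rangle)^2+\mu\|\theta\|^2$.
3. Set $Q_l(x,a)=\langle\theta_a,\phi(x)\rangle$.

## III. Theoretical Analysis for DEQN

For a sampling distribution $\sigma$ on history–action pairs and $d\le\infty$, the bias term of [1], [5] is

$$\mathrm{Bias}_d(B,\sigma)=\sup_{Q'\in\mathcal Q_B^d}\ \inf_{Q\in\mathcal Q_B^d}\mathbb E_\sigma(\mathcal BQ'-Q)^2.$$

Given a failure probability $\zeta\in(0,1)$, we write $\ell=KT+\ln(1/\zeta)$.

### A. The reservoir as a resistor network

**Definition 1.** Let $\tau_0=1$, $\tau_{t+1}=1-\kappa(1-b\tau_t)$ and $w_m=\tau_{m-1}-\tau_m$. The *history network* has a node $x$ and a leaf $\hat x$ for every history. Node $x\ne\emptyset$ is joined to $x^-$ by resistance $w_{|x|}$, and leaf $\hat x$ is joined to $x$ by resistance $\tau_{|x|}$. The root $\emptyset$ is grounded. We let $k_0(x,y)$ be the total resistance shared by the paths from the root to $\hat x$ and $\hat y$.

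**Proposition 1.** *Let $g=g_c(s)$, $0<\delta\le1/2$ and $s\ge C(K/\delta)^3$. Then $w_m$ and $\tau_m$ are decreasing,*

$$w_1\ge\tfrac12,\qquad w_m\ge \frac{c}{sm^2},\qquad \tau_m\le Cm\,w_m\qquad(m\ge1),\tag{2}$$

*and $(1-\delta)k_0\preceq k\preceq(1+\delta)k_0$ as positive semidefinite kernels on all histories.*

*Proof:* See Appendix A.

**Proposition 2.** *Let $\eta=\max_{x,y\in\mathcal X_T}|k_d(x,y)-k(x,y)|$. For fixed $s,g,T$, we have $\eta\to0$ in probability as $d\to\infty$. If $g=g_c(s)$ and $s\ge C$, then $\eta\le CsT\sqrt{\ell/d}$ with probability at least $1-\zeta$. In all cases, for every $\sigma$ on $\mathcal X_{T-1}\times\mathcal A$,*

$$\Big|\sqrt{\mathrm{Bias}_d(B,\sigma)}-\sqrt{\mathrm{Bias}_\infty(B,\sigma)}\Big|\le2B\sqrt\eta.$$

*Proof:* See Appendix B.

### B. Characterizing the bias term

**Definition 2.** The *memory energy* of an environment is

$$\Gamma^2=\sum_{x\ne\emptyset}|x|^2\sum_a\Big(|r(x,a)-r(x^-,a)|^2+\|P(\cdot|x,a)-P(\cdot|x^-,a)\|_1^2\Big).$$

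It is finite for every environment of finite Markov order. For a context tree with $M$ nodes and depth $D$, we have $\Gamma^2\le8AMD^2$.

**Theorem 1 (completeness).** *Let $g=g_c(s)$ and $s\ge C(KV)^3$. For every environment with $\Gamma<\infty$ and every $B\ge CV^2(\sqrt s\,\Gamma+K)$,*

$$\mathcal B\,\mathcal Q_B^\infty\subseteq\mathcal Q_B^\infty.$$

*At width $d$, with probability at least $1-\zeta$, we have $\mathrm{Bias}_d(B,\sigma)\le CB^2sT\sqrt{\ell/d}$ simultaneously for all such environments and $B$, and all $\sigma$ on $\mathcal X_{T-1}\times\mathcal A$.*

*Proof:* See Appendix C.

The reservoir in Theorem 1 depends only on $K$ and $\gamma$. For context trees, the readout norm and the width needed for a small bias are polynomial in $M$ and $D$, whereas a table of windows has $K^D$ entries.

**Theorem 2 (converse).** *Suppose that $g\ne g_c(s)$, or that $g=g_c(s)$ and $1+s\le cK$. Consider the environment with zero rewards and independent uniform observations in $\mathcal O=\{\pm1\}$, for which $\Gamma=0$. There are $B_i\to\infty$ and lengths $t_i$ such that, with $\sigma_i$ uniform on $\Sigma^{t_i}\times\mathcal A$,*

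$$\mathrm{Bias}_\infty(B,\sigma_i)\ge\frac{\gamma^2V^2}{16}\Big(\frac B{B_i}\Big)^2\qquad\text{for all }0<B\le B_i.$$

*Proof:* See Appendix D.

Thus no ball of positive radius is complete. Taking $B=B_i$ shows that the worst-case bias does not even tend to zero as $B$ grows. By Proposition 2, the same failure occurs at large finite width.

### C. Convergence and sample complexity

**Theorem 3 (stability).** *Let $g=g_c(s)$, $s\ge C(KTV)^3$, $\mu\ge1$ and $d\ge C(sTVn^2)^2\ell$. With probability at least $1-\zeta$ over the reservoir, the following holds for every set of $n$ transitions from $\mathcal X_{T-1}$. The update of Algorithm 1 is a contraction with modulus $(1+\gamma)/2$ in the supremum norm on $\mathcal X_T\times\mathcal A$.*

*Proof:* See Appendix E.

No environment is assumed here. The data may be dependent, nonstationary, or affected by other learning agents.

**Definition 3.** Let $1/K\le\lambda<1$, $L_0\ge1$ and $0<p\le1/|\mathcal O|$. The class $\mathcal E(\lambda,L_0,p)$ consists of the environments with $P(o|x,a)\ge p$ for all $o,x,a$ and

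$$|r(x,a)-r(y,a)|+\|P(\cdot|x,a)-P(\cdot|y,a)\|_1\le L_0\lambda^j$$

whenever $x$ and $y$ have the same $j$ most recent symbols. Put $\omega=\ln(A/p)/\ln(1/\lambda)$.

In the next theorem, each transition is the last step of an independent episode. The episode has uniformly random actions and a length uniform on $[T]$.

**Theorem 4 (optimal sample exponent).** *Let $0<\epsilon\le1/6$. Let $m$ be the least integer with $\lambda^m\le c\epsilon/(L_0KT^2V^3)$, and suppose that $T>m$.*

*(a) Take $g=g_c(s)$ and*

$$s\ge C(K^2T^3V)^3,\quad \mu=CV^4\ell/\epsilon^2,\quad n\ge CAsT^3\mu(A/p)^m,\quad d\ge C(sTV^2n^2/\epsilon)^2\ell.$$

*In every environment of $\mathcal E(\lambda,L_0,p)$, with probability at least $1-3\zeta$, Algorithm 1 satisfies $|Q_L-Q^*|\le\epsilon$ on $\mathcal X_T\times\mathcal A$ for all $L\ge2V\ln(2V/\epsilon)$. In particular, at every $x\in\mathcal X_T$ its greedy action is $2\epsilon$-optimal for $Q^*(x,\cdot)$.*

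*(b) Consider any algorithm that sees the $n$ complete episodes. Suppose that in every environment of the class, with probability at least $3/4$, it returns a $2\epsilon$-optimal action at every $x\in\mathcal X_T$. Then $n\ge c(3\epsilon)^{-2-\omega}/T$.*

*Proof:* See Appendix F.

Fix the class, $\gamma$ and $\zeta$, and let $T$ be a large multiple of $\ln(1/\epsilon)$. Part (a) then needs $n=\tilde O(\epsilon^{-2-\omega})$, polylogarithmic input scale and polynomial width. Part (b) matches this exponent. No concentrability coefficient appears, and the discount factor is arbitrary.

To act at histories longer than $T$, run the reservoir on the last $T$ symbols. By (9) below, the error in $Q^*$ is then at most $2\epsilon$ everywhere. The greedy policy therefore loses at most $4V\epsilon$ in value from any history.

## IV. Application to DSA System Design

### A. DSA problem formulation

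As in [1], an SU decides whether to transmit on the channel it has just sensed, and chooses which of $N_c$ channels to sense next. Thus $A=2N_c$ and $K=4N_c$.

Suppose that the primary system is a finite hidden Markov chain whose transition probabilities are all at least $\alpha\in(0,1/2]$. The channels may be correlated. The reward depends on the hidden state and the last two actions. Sensing errors give each binary outcome probability at least $p$ in every state.

The transition matrix has diameter at most $2\ln(1/\alpha)$ in Hilbert's projective metric. By Birkhoff's theorem [22], it contracts this metric by $\lambda=(1-\alpha)/(1+\alpha)$. A Bayes update preserves the metric, and the $\ell_1$ distance is at most twice the metric. Two beliefs that share their last $j\ge1$ symbols are therefore within $4\ln(1/\alpha)\lambda^{j-1}$ in $\ell_1$. Hence Theorem 4(a) applies with $L_0=8\ln(1/\alpha)/\lambda$.

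Theorem 1 applies approximately. Truncating $r$ and $P$ to the last $j$ symbols makes $\Gamma$ finite and changes $\mathcal BQ$ by at most $VL_0\lambda^j$. So $\mathrm{Bias}_\infty(B,\sigma)\to0$ as $B\to\infty$, uniformly in $\sigma$.

### B. Choice of hyperparameters

The results give a design rule that needs no data. Encode each action–observation pair as a one-hot vector, choose a large $s$, and solve

$$q=s^2+g^2\,\mathbb E\tanh^2(\sqrt qZ),\qquad g^2\,\mathbb E\tanh'(\sqrt qZ)^2=1.$$

The resulting radius exceeds one, and $g_c(s)^2\sim\frac34\sqrt{2\pi}\,s$ as $s\to\infty$.

Our sufficient widths and input scales are large, and we report no simulations. In particular, the results do not cover the weakly driven 64-neuron reservoir of [1], for which a radius of $0.7$ worked best.

## V. Conclusion

For infinitely wide, strongly driven Gaussian tanh reservoirs, the edge of chaos is the only spectral radius that removes the bias term in all environments of finite memory energy. With a larger input scale and polynomial width, DEQN at this radius is stable on arbitrary data and has the optimal sample exponent on $\mathcal E(\lambda,L_0,p)$.

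This optimality is a worst-case statement. Other methods may attain the same exponent, and a DRQN may do better on a smaller class. We have shown that criticality is necessary for completeness, but not that it is necessary for convergence.

## Appendix A: Proof of the Kernel Comparison

### A. The critical radius

Since $v(q)/q$ is decreasing, $g^2=(1-s^2/q)\,q/v(q)$ increases from $0$ to $\infty$ on $q>s^2$. We may therefore parametrize by $q$.

For $U\sim N(0,q)$, Gaussian integration by parts applied to $\tanh^2(U)/U$ gives

$$1-\frac1{\kappa'(1)}=\frac{\mathbb E\big[\tanh'(U)^2\big(\frac{\sinh2U}{2U}-1\big)^2\big]}{\mathbb E\tanh'(U)^2}.$$

The right side averages an increasing function of $|U|$ under a law that is stochastically increasing in $q$. So $\kappa'(1)$ is increasing in $q$. Also,

$$\kappa^{(j)}(1)=q^j\,\mathbb E\tanh^{(j)}(U)^2/v(q)\asymp q^{j-1/2}\qquad(j=1,2,3,\ q\ge1).$$

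Hence $\chi=(1-s^2/q)\kappa'(1)$ increases strictly from $0$ to $\infty$, and $g_c(s)$ exists and is unique. At $g_c(s)$ with $s$ large, $q\asymp s^2$, $b=1/\kappa'(1)\asymp1/s$ and $g^2\asymp s$.

### B. A marked branching process

This subsection holds for every $s$ and $g$. By the Hermite expansion, $\kappa(\rho)=\sum_l\kappa_l\rho^l$ is a probability generating function with $\kappa_0=0$ and $0<\kappa_1<1$.

Start with one individual in generation 1. Each individual receives $l$ slots with probability $\kappa_l$. Each slot independently becomes a child with probability $b$, and a *mark* otherwise. The number of children has generating function $F(u)=\kappa(1-b+bu)$ and mean $\chi$. Restricted to the event of no mark, the generating function is $F_0(u)=\kappa(bu)$.

Let $Z_j$ be the size of generation $j$, let $H\le\infty$ be the last nonempty generation, and let $S$ be the set of generations that contain a mark. Then $\mathbb P(H>t)=\tau_t$ and $\mathbb P(H=m)=w_m$. A *hole* is a nonempty generation without marks, and $N$ is the number of holes. A finite last generation is never a hole, because $\kappa_0=0$.

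For $t=|x|\le|y|$,

$$k(x,y)=\mathbb P(H\le t,\ x_j=y_j\ \forall j\in S)+\mathbf 1\{|y|=t\}\,\mathbb P(H>t,\ x_j=y_j\ \forall j\in S\cap[t]).\tag{3}$$

Indeed, the right side has the correct values for $x=\emptyset$, and conditioning on the first individual shows that it satisfies (1). If there were no holes, (3) would equal $k_0(x,y)$.

### C. Estimating the resistances

Now let $\chi=1$ and $s$ be large. Then $H<\infty$ almost surely. The function $\psi(u)=F(1-u)-1+u$ is convex and increasing, with $\psi(0)=0$ and $w_{t+1}=\psi(\tau_t)$. Thus $w_m$ decreases.

We have $F''(1)\asymp b^{-1}$ and $F'''(1)\asymp b^{-2}$. Taylor's theorem gives an absolute $c_0>0$ such that

$$\psi(u)\asymp u^2/b\quad\text{and}\quad\psi(u)\le u/2\qquad(u\le c_0b).$$

By convexity, $\psi(u)\ge cu$ for $u\ge c_0b$.

Let $t_0$ be the first index with $\tau_{t_0}\le c_0b$. Then $t_0\le C\ln(1/b)$. Since $u-\psi(u)$ is increasing, $\tau_{t_0}\ge c_0b/2$. For $t\ge t_0$ we have $1/\tau_{t+1}-1/\tau_t\asymp1/b$, so

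$$\tau_{t_0+i-1}\asymp b/i,\qquad w_{t_0+i}\asymp b/i^2\qquad(i\ge1).$$

By monotonicity, $\tau_{m-1}\ge cb/m$ and $w_m\ge cb/m^2$ for all $m\ge1$. It follows that

$$\tau_m/w_m\le\tau_{m-1}/\psi(\tau_{m-1})\le C\max(1,b/\tau_{m-1})\le Cm.$$

Next, $\mathbb E|\tanh U-\operatorname{sign}U|\le Cb$, so $\kappa(\rho)=\frac2\pi\arcsin\rho+O(b)$. Therefore $\tau_1\asymp\sqrt b$ and $w_1\ge1/2$. This proves (2).

We also need the convolution bound

$$(w*w)_m\le Cb^{-2/3}w_m.\tag{4}$$

For $m=2$, it follows from $w_2=\psi(\tau_1)\ge c\sqrt b$. For $m\ge3$, use $(w*w)_m\le2w_{\lceil m/2\rceil}$. If $m\ge4t_0$, this is at most $Cb/m^2\le Cw_m$. If $3\le m<4t_0$, it is at most $2\tau_1\le C\sqrt b$, while $w_m\ge cb/\ln^2(1/b)$.

### D. Holes are rare, uniformly in the height

Write $F^j$ for the $j$th iterate of $F$. For large $s$ we have $\kappa(b)\le b<F(0)=1-\tau_1$. Convexity gives

$$(F^{j-1})'(\kappa(b))\le\frac{F^{j}(0)-F^{j-1}(0)}{F(0)-\kappa(b)}=\frac{w_j}{F(0)-\kappa(b)},\qquad F_0'(1)\le\frac b{1-b}.$$

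So $\Phi_j=F^{j-1}\circ F_0$ has Lipschitz constant at most $2bw_j$ on $[0,1]$.

Fix $J=\{j_1<\dots<j_i\}\subseteq[m-1]$ and put $\Phi=\Phi_{j_1}\circ\Phi_{j_2-j_1}\circ\dots\circ\Phi_{j_i-j_{i-1}}$. Then

$$\mathbb P(J\cap S=\emptyset,\,H=m)=\Phi(1-\tau_{m-j_i})-\Phi(1-\tau_{m-j_i-1})\le(2b)^i\,w_{j_1}w_{j_2-j_1}\cdots w_{m-j_i}.$$

Expand $K^N$ as the sum of $(K-1)^{|J|}$ over all sets $J$ of holes. By (4),

$$\mathbb E[K^N\mid H=m]\le\sum_{i\ge0}(2bK)^i\frac{(w^{*(i+1)})_m}{w_m}\le\sum_{i\ge0}(CKb^{1/3})^i\le1+\delta.\tag{5}$$

Averaging over $m>t$ gives the same bound conditionally on $H>t$.

Finally, condition the first term of (3) on $H=m$ and on the hole set $J$. The resulting kernel is the indicator that $|x|,|y|\ge m$ and that $x,y$ agree on $[m]\setminus J$. It is positive semidefinite. By Cauchy–Schwarz, it is at most $K^{|J|}$ times the kernel for $J=\emptyset$. The same holds for the second term of (3), with $J$ the set of holes in $[t]$.

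Summing and using (5) gives $k\preceq(1+\delta)k_0$. Keeping only the terms with $J=\emptyset$, whose conditional probability is at least $1-\delta$ by (5), gives $k\succeq(1-\delta)k_0$. $\blacksquare$

## Appendix B: Proof of the Finite-Width Bound

Implied constants in this appendix may depend on $s$ and $g$. They are absolute when $g=g_c(s)$ and $s\ge C$. We may assume $d>2T$, since otherwise the bound is trivial.

Fix $x,y\in\mathcal X_T$. List the at most $2T+1$ states visited while reading them, in order of time. Choose orthonormal vectors $u_0,u_1,\dots$ successively so that state $i$ lies in the span of $u_0,\dots,u_i$.

The vector $u_i$ is determined by $W_{in}$, $\xi$ and $W_{rec}u_0,\dots,W_{rec}u_{i-1}$. Conditionally on these, $W_{rec}u_i\sim N(0,g^2I/d)$. Thus

$$G=\big[W_{in}/s,\ \xi,\ \sqrt d\,W_{rec}u_0/g,\ \sqrt d\,W_{rec}u_1/g,\dots\big]$$

is a standard Gaussian matrix with at most $K+2T+2$ columns.

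Each visited state has the form $h(x')=\tanh(G\beta_{x'})$ with $\|\beta_{x'}\|^2\le s^2+g^2$, and

$$\langle\beta_{zx'},\beta_{z'y'}\rangle=q\big[(1-b)\mathbf 1\{z=z'\}+b\,k_d(x',y')\big].$$

The vector $\beta_\emptyset$ has squared norm $q$ and is orthogonal to the others.

These vectors depend on $G$, so we use a uniform law of large numbers. Write a product as a difference of two squares, and apply symmetrization, the contraction principle and the bounded differences inequality. Uniformly over $\|\beta\|^2,\|\beta'\|^2\le s^2+g^2$, the average $d^{-1}\langle\tanh G\beta,\tanh G\beta'\rangle$ is then within

$$\eta_0=C\sqrt{(1+s^2+g^2)\ell/d}$$

of its mean. After a union bound over the at most $4K^{2T}$ pairs $x,y$, this holds with probability at least $1-\zeta$. We may assume that $\eta_0$ is small.

Since $v$ is increasing and $v(q)/q$ is decreasing,

$$|k_d(zx',zx')-1|\le b\,|k_d(x',x')-1|+O(\eta_0).$$

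All diagonal errors are therefore $O(\eta_0)$, and $\|\beta_{x'}\|^2=q(1+O(b\eta_0))$. The cosine between $\beta_{zx'}$ and $\beta_{z'y'}$ is thus $(1-b)\mathbf 1\{z=z'\}+bk_d(x',y')+O(b\eta_0)$.

Rescaling both vectors to squared norm $q$ changes the Gaussian mean by $O(\eta_0)$, because $|u\tanh'u|\le1$. As $\kappa$ is $(\chi/b)$-Lipschitz on $[-1,1]$,

$$|k_d-k|(zx',z'y')\le\chi\,|k_d-k|(x',y')+O(\eta_0).$$

The error is $O(\eta_0)$ when either history is empty. Induction gives both claims about $\eta$.

For the last claim, fix a distribution on $\mathcal X_T$. The integral operators of $k_d$ and $k$ differ by at most $\eta$ in norm, so their square roots differ by at most $\sqrt\eta$. In $L^2$, the RKHS unit ball is the image of the unit ball under this square root. Hence every member of one class has a member of the other within $B\sqrt\eta$, in $L^2$ with squares summed over actions.

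Apply this to the law of the current history for the fitted function. Apply it to the law of the next history for the target, using Jensen's inequality. The triangle inequality completes the proof. $\blacksquare$

## Appendix C: Proof of Bellman Completeness

For a function $U$ on the vertices of the history network, define its energy $\mathscr E(U)$ as the sum over edges of the squared difference of $U$ divided by the resistance.

The kernel $k_0$ has one feature for each edge, namely the square root of its resistance times the indicator of the leaves below it. Consequently

$$\|f\|_{k_0}^2=\min\{\mathscr E(U):\ U(\emptyset)=0,\ U(\hat x)=f(x)\ \forall x\}.$$

In particular, $\|1\|_{k_0}^2\le K/w_1+1\le2K+1$.

Apply Proposition 1 with $\delta=1/(4V)$. Let $Q\in\mathcal Q_B^\infty$, let $U_a$ attain the minimum for $Q(\cdot,a)$, and put $M=\mathrm{clip}\max_aU_a$. Comparing differences edge by edge gives $\mathscr E(M)\le\sum_a\mathscr E(U_a)=\|Q\|_{k_0}^2$.

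For $z\in\Sigma$, the map $x\mapsto zx$, $\hat x\mapsto\widehat{zx}$ embeds the network in itself. The images for different $z$ are disjoint, and each edge is sent to an edge of no larger resistance. The pulled-back functions $M_z$ therefore satisfy

$$\sum_{z\in\Sigma}\mathscr E(M_z)\le\mathscr E(M)\le\|Q\|_{k_0}^2.\tag{6}$$

Extend $r$ and $P$ to the network by giving $x$ and $\hat x$ the same value. The function

$$U_a'=r(\cdot,a)+\gamma\sum_oP(o|\cdot,a)M_{(a,o)}$$

equals $\mathcal BQ(\cdot,a)$ on the leaves. With $\Delta$ denoting the difference across an edge,

$$|\Delta U_a'|\le|\Delta r|+V\|\Delta P\|_1+\gamma\Big(\sum_o(\Delta M_{(a,o)})^2\Big)^{1/2}.$$

Minkowski's inequality, (2) and (6) give

$$\Big(\sum_a\mathscr E(U_a')\Big)^{1/2}\le\gamma\|Q\|_{k_0}+CV\sqrt s\,\Gamma.$$

The root values satisfy $|U_a'(\emptyset)|\le V$. Subtracting them and adding them back as constant functions costs at most $V\sqrt{A(2K+1)}$ in norm. Converting between the two norms by Proposition 1 gives

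$$\|\mathcal BQ\|_k\le\gamma\sqrt{\tfrac{1+\delta}{1-\delta}}\,B+CV(\sqrt s\,\Gamma+K)\le\tfrac{1+\gamma}2B+CV(\sqrt s\,\Gamma+K)\le B.$$

The finite-width statement follows from Proposition 2. $\blacksquare$

## Appendix D: Proof of the Converse

### A. Reduction to parities

For $I\subseteq[t]$, let $\Pi_I(x)$ be the product of the observations at the positions in $I$. By (3), $\Pi_I$ is an eigenfunction of $k$ under the uniform law on $\Sigma^t$. Its eigenvalue is

$$\Lambda_I^{(t)}=\mathbb E\big[\mathbf 1\{I\subseteq S\}K^{-|S\cap[t]|}\big]\ \downarrow\ \Lambda_I:=\mathbb E\big[\mathbf 1\{I\subseteq S\}K^{-|S|}\big]>0\qquad(t\to\infty).$$

So $\Pi_I$ extends from $\Sigma^t$ to a function of squared RKHS norm $1/\Lambda_I^{(t)}$. Every $f$ satisfies $|\mathbb E f\Pi_I|^2\le\Lambda_I^{(t)}\|f\|_k^2$. Requiring the first individual to have exactly one child gives $\Lambda_{I+1}^{(t+1)}\ge F'(0)\Lambda_I/K$.

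Take $I=[m-j]$ and $I'=[m]\setminus I$. We show below that, for each fixed $j$,

$$\Lambda_{[m]}/\Lambda_{I'}\to0\qquad(m\to\infty).\tag{7}$$

Since $0<\Lambda_{[m]}\le K^{-m}$, we also have $\liminf_m\Lambda_{[m]}/\Lambda_{[m-j]}\le K^{-j}$. Define

$$\bar B^2=\frac{V^2K}{F'(0)}\Big(\frac1{\Lambda_I}+\frac1{\Lambda_{I'}}\Big).$$

For a large fixed $j$, infinitely many $m$ then satisfy $\bar B^2\Lambda_{[m]}^{(t)}\le\gamma^2V^2/16$ once $t$ is large. Along these $m$ we have $\bar B\to\infty$. These values of $\bar B$ and $t$ are the $B_i$ and $t_i$.

On $\Sigma^{t+1}$, let two actions have the values $\pm\frac V2(\Pi_{I+1}+\Pi_{I'+1})$, and let the others have value zero. This extends to some $Q'\in\mathcal Q_{\bar B}^\infty$. Clipping is inactive, so on $\Sigma^t$

$$\mathcal BQ'=\frac{\gamma V}2|\Pi_I+\Pi_{I'}|=\frac{\gamma V}2\big(1+\Pi_{[m]}\big).$$

For every $Q\in\mathcal Q_{\bar B}^\infty$, the coefficient of $\Pi_{[m]}$ in $Q(\cdot,a)$ is at most $\gamma V/4$. The squared error is therefore at least $\gamma^2V^2/16$. Scaling $Q'$ by $B/\bar B$ gives the theorem.

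### B. Proof of (7) away from the edge of chaos

Let $\varrho\in(0,1]$ be the extinction probability and $\vartheta=F'(\varrho)$. Since $\chi\ne1$, we have $0<\vartheta<1$. The iterates $F^i(0)$ converge geometrically to $\varrho$, $F''$ is bounded, and $F'(0)>0$. Hence

$$\mathbb P(Z_{t+1}=1)=\prod_{i<t}F'(F^i(0))$$

is at least a constant multiple of $\vartheta^t$.

Continue a single individual of generation $m-j+1$ by a marked line that ends in generation $m$. This gives $\Lambda_{I'}\ge c'(\vartheta/K)^m$, where $c'>0$ does not depend on $m$.

For the numerator, use the mean-one martingale $Z_m\varrho^{Z_m-1}\vartheta^{1-m}$ as the density of a new law $\tilde{\mathbb P}$. On survival, $|S|=\infty$ almost surely. Therefore

$$\Lambda_{[m]}\le K^{-m}\,\mathbb P([m]\subseteq S,\ H<\infty)\le K^{-m}\vartheta^{m-1}\,\tilde{\mathbb P}([m-1]\subseteq S).$$

Under $\tilde{\mathbb P}$ the process never dies, and differentiating $F(u)^{Z_m}$ twice gives

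$$\tilde{\mathbb E}[Z_{m+1}\mid Z_m]=\vartheta(Z_m-1)+1+\varrho F''(\varrho)/\vartheta.$$

Thus $\sup_m\tilde{\mathbb E}Z_m<\infty$. By Fatou's lemma, $\liminf Z_m<\infty$ almost surely.

Given the past, generation $m$ is a hole with $\tilde{\mathbb P}$-probability at least $(\kappa_1b)^{Z_m}$, since every individual may have a single slot holding a child. The conditional Borel–Cantelli lemma shows that a hole occurs almost surely. So $\tilde{\mathbb P}([m-1]\subseteq S)\to0$, which proves (7).

### C. Proof of (7) for weak input

Let $\chi=1$ and $U\sim N(0,q)$. Then $q\le s^2+g^2\le s^2+C\sqrt{1+q}$, so $\sqrt{1+q}\le C(1+s)$. Since $0<\tanh'\le1$,

$$\kappa_1b=\frac{(\mathbb E\tanh'U)^2}{\mathbb E\tanh'(U)^2}\ge\mathbb E\tanh'U\ge\frac c{1+s}.$$

This exceeds $1/K$ under the hypothesis of the theorem. An unmarked line of $m-j$ generations followed by a marked line of $j$ generations gives $\Lambda_{I'}\ge c'(\kappa_1b)^m$. Together with $\Lambda_{[m]}\le K^{-m}$, this proves (7). $\blacksquare$

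## Appendix E: Proof of Stability

Restrict the network to $\mathcal X_T$ and fix an action. Let $\mathsf S_d$, $\mathsf S$ and $\mathsf S_0$ map the targets $Y$ to the ridge predictions on $\mathcal X_T$, for the kernels $k_d$, $k$ and $k_0$ respectively.

### A. The network regressor is an average

The prediction $f_0=\sum_i\alpha_ik_0(\cdot,x_i)$ is the leaf voltage when current $\alpha_i$ is injected at $\hat x_i$. The ridge equations are $f_0(x_i)+\mu\alpha_i=Y_i$. They say that this current comes from a terminal held at voltage $Y_i$ and joined to $\hat x_i$ by resistance $\mu$. Hence

$$\mathsf S_0Y(x)=\sum_i\pi_i(x)Y_i,$$

where $\pi_i(x)$ is the probability that the network random walk from $\hat x$ is absorbed at terminal $i$. The root is also absorbing. In particular, $\|\mathsf S_0Y\|_\infty\le\|Y\|_\infty$.

### B. The effect of holes

The matrix $k_0$ is invertible on $\mathcal X_T$, because the leaf resistances are positive. Define the operator $R$ by $k=(I+R)k_0$.

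For $f_0=k_0\alpha$, the value $f_0(x)$ is the sum of the voltage drops on the path to $\hat x$. By (3), a hole set $J$ replaces one such drop by the sum of $K^{|J|}$ drops at the same depth, one of which is the original. By (5),

$$Rf_0(x)=\sum_{m=1}^{|x|}R_mf_0(x)+R_*f_0(x).\tag{8}$$

Here $R_mf_0(x)$ depends only on $x_1,\dots,x_m$ and combines drops on edges into nodes of length $m$. The term $R_*f_0(x)$ combines drops on leaf edges at length $|x|$. In each term the weights are nonnegative and sum to at most $\delta$.

By the maximum principle, every drop is at most $2\|f_0\|_\infty$ in absolute value. So $\|R\|_{\infty\to\infty}\le\delta_1:=2(T+1)\delta$. The hypothesis on $s$ allows $\delta_1\le1/(16V)$.

Let $\alpha$ solve the ridge equations for $k$, and put $f_0=k_0\alpha$. Then $\mathsf SY=(I+R)f_0$ and $f_0=\mathsf S_0(Y-Rf_0)$, where functions are evaluated at the sample points. Thus

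$$\|\mathsf SY\|_\infty\le\frac{1+\delta_1}{1-\delta_1}\|Y\|_\infty.$$

### C. The effect of finite width

The Gram matrices of $k_d$ and $k$ differ by at most $n\eta$ in operator norm. Since $|k|\le1$ and $\mu\ge1$, the resolvent identity gives

$$\|\mathsf S_dY-\mathsf SY\|_\infty\le2n^2\eta\|Y\|_\infty.$$

On the event of Proposition 2, it follows that $\|\mathsf S_d\|_{\infty\to\infty}\le1+1/(2V)$ for every data set. The map from $Q$ to its targets is $\gamma$-Lipschitz, and $\gamma(1+1/(2V))\le(1+\gamma)/2$. $\blacksquare$

## Appendix F: Proof of the Sample Complexity Bounds

Let $\|f\|_\lambda$ be the least $M$ such that $|f|\le M$, and $|f(x)-f(y)|\le M\lambda^j$ whenever $x,y$ share their $j$ most recent symbols.

Let $\nu_j$ be the supremum of $|Q^*(x,a)-Q^*(y,a)|$ over such pairs and all $a$. The Bellman equation gives $\nu_j\le VL_0\lambda^j+\gamma\nu_{j+1}$. Since $\nu_j\le2V$, iteration yields

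$$\|Q^*(\cdot,a)\|_\lambda\le L_0V^2.\tag{9}$$

### A. Localization of the random walk

**Lemma 1.** *Let $1\le m\le T$. Place absorbing terminals at leaves, or attach them to leaves, and make the root absorbing. Suppose that:*

- *every node of length $m$ has effective resistance at most $CTw_m$ to the terminals in its subtree;*
- *from any leaf $\hat x$ with $|x|<m$, the walk reaches node $x$ with probability at most $K^{|x|-m}$.*

*Give the terminals at $\hat y$ the value $f(y)$, and the root the value $0$. Start the walk at any leaf $\hat x$, or at a node $x$ of length $m$. Then its expected final value is within $CKT^2\lambda^m\|f\|_\lambda$ of $f(x)$.*

*Proof:* Put $D_m=CT$ and $D_j=(1+D_{j+1})/K$, so that $1/K\le D_j\le CT$. Since $w_j$ decreases, the series and parallel laws show that a node of length $j\in[m]$ has resistance at most $D_jw_j$ to the terminals in its subtree. The walk from this node reaches its parent with probability at most

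$$\frac{D_j}{1+D_j}=\frac{D_j}{KD_{j-1}}.$$

These factors telescope. Using the second hypothesis when $|x|<m$, the walk reaches the ancestor of length $j<m$ with probability at most $CKT\,K^{j-m}$.

If that ancestor is the closest to the root that the walk visits, the final value is within $\lambda^j\|f\|_\lambda$ of $f(x)$. If it visits no such ancestor, the error is at most $\lambda^m\|f\|_\lambda$. Sum over $j$ and use $K^{j-m}\lambda^j\le\lambda^m$. $\blacksquare$

First apply the lemma with every leaf absorbing. Its hypotheses hold for every $m$, by (2). If the leaf voltages are $f$, the voltage at node $x$ is therefore within $CKT^2\lambda^{|x|}\|f\|_\lambda$ of $f(x)$. So every drop below a node of length $j$ is at most $CKT^2\lambda^j\|f\|_\lambda$.

When $x$ and $y$ share $j$ symbols, the terms with $m\le j$ in (8) agree. The remaining terms involve only drops of this kind. Under the hypothesis on $s$ in Theorem 4, we obtain

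$$\|Rf\|_\lambda\le CKT^3\delta\|f\|_\lambda\le\tfrac12\|f\|_\lambda.\tag{10}$$

### B. Upper bound

A pair $(x,a)$ with $|x|\le m$ is sampled with probability at least $(p/A)^{|x|}/(TA)$, and $A/p\ge K$. By (2), Chernoff's inequality and a union bound, with probability at least $1-\zeta$ the sample counts satisfy

$$n(x,a)\ge\mu K^{m-|x|}/w_m\qquad\text{for all }|x|\le m\text{ and all }a.$$

Fix $a$ and use the terminals of Appendix E. A node of length $m$ has resistance at most $\tau_m+\mu/n(x,a)\le CTw_m$ to them. A leaf $\hat x$ with $|x|<m$ is left for node $x$ with probability at most $\mu/(n(x,a)\tau_{|x|})\le K^{|x|-m}$. Thus Lemma 1 applies.

Let $f^*=(I+R)^{-1}Q^*(\cdot,a)$. By (9) and (10), $\|f^*\|_\lambda\le2L_0V^2$. Lemma 1 and the choice of $m$ give

$$\|\mathsf S_0f^*-f^*\|_\infty\le c\epsilon/V.$$

The targets formed from $Q^*$ are $Y_i^*=Q^*(x_i,a)+\varepsilon_i$. Given the sampled pairs, the $\varepsilon_i$ are independent, centered and bounded by $2V$.

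A walk can reach terminal $i$ only through $\hat x_i$. The diagonal entries of the ridge smoother are at most $k_0(x_i,x_i)/\mu=1/\mu$. Hence $\pi_i(x)\le\pi_i(x_i)\le1/\mu$, and $\sum_i\pi_i(x)^2\le1/\mu$. By Hoeffding's inequality and a union bound over $\mathcal X_T\times\mathcal A$, with probability at least $1-\zeta$,

$$\|\mathsf S_0\varepsilon\|_\infty\le CV\sqrt{\ell/\mu}\le c\epsilon/V.$$

Write $\mathsf SY^*=(I+R)f_0$ as in Appendix E. Then

$$f_0-f^*=(\mathsf S_0f^*-f^*)+\mathsf S_0\varepsilon-\mathsf S_0R(f_0-f^*).$$

Since $\|R\|_{\infty\to\infty}\le1/2$, this gives $\|\mathsf SY^*-Q^*(\cdot,a)\|_\infty\le c\epsilon/V$. On the event of Proposition 2, replacing $\mathsf S$ by $\mathsf S_d$ adds at most $2n^2\eta V\le c\epsilon/V$.

With suitable constants, one update therefore moves $Q^*$ by at most $\epsilon/(4V)$. Theorem 3 now yields

$$\|Q_L-Q^*\|_\infty\le\Big(\frac{1+\gamma}2\Big)^LV+\frac\epsilon2\le\epsilon.$$

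### C. Lower bound

Let the observations be independent and identically distributed, with one observation $o_0$ of probability $p$ and the others of probability at least $p$. Fix an action $a_0$. Let $j$ be the largest integer with $\lambda^{j-1}\ge3\epsilon$, so that $j\le m<T$. Let $x^0$ consist of $j$ copies of $(a_0,o_0)$.

Consider two environments with rewards in $\{\pm1\}$. The mean reward is zero unless the action is $a_0$ and the last $j$ symbols form $x^0$. In that case it is $3\epsilon$ in the first environment and $-3\epsilon$ in the second. Both belong to $\mathcal E(\lambda,L_0,p)$.

In the first environment, value iteration shows that the optimal value is a nondecreasing function of the length of the current run of $(a_0,o_0)$. Every other action resets the run, so at $x^0$ it is worse than $a_0$ by at least $3\epsilon$. In the second environment the optimal value is zero, and $a_0$ is suboptimal by $3\epsilon$ at $x^0$. A $2\epsilon$-optimal action at $x^0$ therefore identifies the environment.

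An episode contains the pattern at most $T(p/A)^j=T\lambda^{j\omega}\le T(3\epsilon)^\omega$ times in expectation. Each occurrence contributes at most $C\epsilon^2$ to the Kullback–Leibler divergence between the two laws of the data. By Pinsker's inequality, success with probability $3/4$ in both environments requires $nT(3\epsilon)^{2+\omega}\ge c$. $\blacksquare$

## References

[1] R. Safavinejad, H.-H. Chang, and L. Liu, "DRL meets DSA networks: Convergence analysis and its application to system design," arXiv:2305.11237, 2023.

[2] M. Hausknecht and P. Stone, "Deep recurrent Q-learning for partially observable MDPs," *AAAI Fall Symposium Series*, 2015.

[3] H.-H. Chang, L. Liu, and Y. Yi, "Deep echo state Q-network (DEQN) and its application in dynamic spectrum sharing for 5G and beyond," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, 2022.

[4] Z. Wang, Z. He, and G. Jin, "Does learning recurrent networks matter in partially observable RL?" arXiv:2610.13197, 2026.

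[5] J. Fan, Z. Wang, Y. Xie, and Z. Yang, "A theoretical analysis of deep Q-learning," *L4DC*, 2020.

[6] R. Munos and C. Szepesvári, "Finite-time bounds for fitted value iteration," *J. Mach. Learn. Res.*, vol. 9, 2008.

[7] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," *COLT*, 2022.

[8] C. Jin, Z. Yang, Z. Wang, and M. I. Jordan, "Provably efficient reinforcement learning with linear function approximation," *COLT*, 2020.

[9] J. N. Tsitsiklis and B. Van Roy, "An analysis of temporal-difference learning with function approximation," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] A. G. Hart, K. R. Olding, A. M. G. Cox, O. Isupova, and J. H. P. Dawes, "Using echo state networks to approximate value functions for control," arXiv:2102.06258, 2021.

[11] A. D. Kara and S. Yüksel, "Convergence of finite memory Q-learning for POMDPs and near optimality of learned policies under filter stability," arXiv:2103.12158, 2021.

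[12] P. Jordan and M. Kamgarpour, "Model-based learning of near-optimal finite-window policies in POMDPs," arXiv:2604.01024, 2026.

[13] M. Hermans and B. Schrauwen, "Recurrent kernel machines: Computing with infinite echo state networks," *Neural Comput.*, vol. 24, 2012.

[14] J. Dong, R. Ohana, M. Rafayelyan, and F. Krzakala, "Reservoir computing meets recurrent kernels and structured transforms," *NeurIPS*, 2020.

[15] L. Molgedey, J. Schuchhardt, and H. G. Schuster, "Suppressing chaos in neural networks by noise," *Phys. Rev. Lett.*, vol. 69, 1992.

[16] N. Bertschinger and T. Natschläger, "Real-time computation at the edge of chaos in recurrent neural networks," *Neural Comput.*, vol. 16, 2004.

[17] T. Liang and H. Tran-Bach, "Mehler's formula, branching process, and compositional kernels of deep neural networks," arXiv:2004.04767, 2020.

[18] P. Tiňo, M. Čerňanský, and Ľ. Beňušková, "Markovian architectural bias of recurrent neural networks," *IEEE Trans. Neural Netw.*, vol. 15, 2004.

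[19] G. J. Gordon, "Stable function approximation in dynamic programming," *ICML*, 1995.

[20] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[21] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[22] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.
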